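\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Runlength and Weight Constraints in Zero-Error Group Testing Are Equivalent up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(k,n,d)$-superimposed code is a zero-error Non-Adaptive Group Testing design in which the 1's of each column are separated by at least $d$ 0's. In general, its minimum length is known only up to a logarithmic factor. We compare this length directly with that of codes which obey only the implied bound on column weights, and we prove that the two differ by at most an absolute constant factor, for all $k$, $n$ and $d$. For the optimal rates ($k,d$ fixed, $n\to\infty$) the factor is at most $4$, and it is at most $1+\varepsilon$ for all $d\ge k$ outside $O_\varepsilon(\ln\ln 3k)$ dyadic intervals. We then compare with unconstrained codes. If $d=o(k/\ln k)$ and $n\ge4k^2$, the runlength constraint can be imposed without adding any test, at the price of a factor $1-o(1)$ in $k$ and a constant factor in $n$. If $d=o(k)$, the constrained and unconstrained rates are asymptotically equal along a set of $k$ of logarithmic density one. We also attain the best known unconstrained coefficient $1/\ln^2 2$, as $k\to\infty$, for all $d\le k/\ln2$. For Two-Stage Group Testing with individual tests in the second stage, the rates under the two constraints are again within a factor $4$, but their ratio stays away from $1$ when $(d+1)/k$ is a large fixed integer.
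\end{abstract}

\section{Introduction}

In Group Testing one looks for a few positive members of a population of size $n$ by testing pools. A test reveals whether its pool contains a positive. The problem goes back to Dorfman \cite{Dorf}, and \cite{DuHwang} surveys its combinatorial theory.

In Non-Adaptive Group Testing (NAGT) the pools are fixed in advance and form the rows of a $t\times n$ binary matrix. The standard zero-error requirement is that no column be covered by $k-1$ others. Such matrices are the superimposed codes of Kautz and Singleton \cite{KS}, also called cover-free families \cite{EFF}. For $k\ge2$ and $n\ge k^2$, their minimum length $t(k,n,0)$ satisfies
\begin{equation}\label{eq:classical}
c_1\frac{k^2}{\ln k}\ln n\le t(k,n,0)\le c_2k^2\ln n
\end{equation}
with absolute constants $c_1,c_2>0$ \cite{DR,Rusz,Fur,DuHwang}. Closing this gap is a long-standing open problem.

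For an application to DNA-based storage, Agarwal {\em et al.} \cite{AMPR} required in addition that the 1's of each column be separated by at least $d$ 0's. They constructed codes of length $O((dk+k^2)\log(n/k))$. The coefficients of the two terms were improved by Della Fiore, Dalai and Vaccaro \cite{DDV}, and a polynomial-time construction was given in \cite{DDRV}.

The runlength constraint limits the weight of a column to $\lceil t/(d+1)\rceil$, and the lower bound of \cite{AMPR} uses nothing else. (Low-weight superimposed codes are studied in their own right in \cite{GRV}.) From their bounds, the authors of \cite{AMPR} drew two conclusions: the runlength constraint is essentially no harder than the weight constraint, and it is essentially free when $d=O(k)$. However, those bounds are a factor $\log(dk)$ apart, so the conclusions hold only up to this factor. For $d\ge k^{1+\Omega(1)}$ and large $n$, the factor can be reduced to a constant by tuning the alphabet in the $q$-ary construction of \cite{DDV}. For smaller $d$, the order of magnitude of the optimal length is not known under either constraint.

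{\bf Our results.} We compare the optimal lengths without determining them, by converting an \emph{arbitrary} superimposed code into a runlength constrained one.

In Section \ref{sec:weight} we prove that the runlength and weight constraints are equivalent up to an absolute constant factor, for all $k$, $n$ and $d$ (Theorem \ref{th:main}). For every $k$, the two optimal rates agree within a factor $1+\varepsilon$ for all $d\ge k$ outside $O_\varepsilon(\ln\ln3k)$ dyadic intervals (Theorem \ref{th:scales}).

In Section \ref{sec:free} we show that short runs do not affect even the leading coefficient of the optimal length. For $d=o(k/\ln k)$ and $n\ge4k^2$, this holds after a change of $k$ by a factor $1-o(1)$ and of $n$ by a constant factor (Theorem \ref{th:short}). For $d=o(k)$ it holds for the rates, with the same $k$, along a set of logarithmic density one. No exceptions are needed if the unconstrained rate is regularly varying in $k$ (Theorem \ref{th:density}).

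In Section \ref{sec:explicit} we turn to the explicit coefficients studied in \cite{DDV}. As $k\to\infty$, length $(1/\ln^22+o(1))k^2\ln(en/k)$ suffices for all $d\le k/\ln2$, with no term in $dk$. Section \ref{sec:sel} treats selectors and two-stage testing, where we show that a constant factor loss can be unavoidable.

We do not close the gap in \eqref{eq:classical}. Our results show that for $d=O(k)$ the constrained problem has this same gap and no other. We do not know whether the exceptional sets in Theorems \ref{th:scales} and \ref{th:density} are needed for large $k$.

\section{Reduction to Weight Constraints}\label{sec:weight}

We write $[a,b]$ for $\{a,\ldots,b\}$ and identify a column with the set of rows in which it has a 1.

\begin{defn}
Let $k\ge2$ and $d\ge0$. A binary matrix is \emph{$k$-superimposed} if no column is contained in the union of at most $k-1$ other columns. In particular, no column is empty. The matrix is \emph{$d$-separated} if there are at least $d$ 0's between any two 1's of a column. A matrix with $n$ columns and both properties is a \emph{$(k,n,d)$-superimposed code}, and its length is its number of rows.
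\end{defn}

For $n\ge k$ this is the notion used in \cite{DDV}. Both properties survive the deletion of columns. They also pass to block-diagonal matrices, so we can double the number of columns by doubling the length.

\begin{defn}
Let $t(k,n,d)$ be the minimum length of a $(k,n,d)$-superimposed code. Let $u(k,n,d)$ be the least $t$ for which there is a $k$-superimposed $t\times n$ matrix with all column weights at most $\lceil t/(d+1)\rceil$. Put
\begin{align*}
T(k,d)&=\liminf_{n\to\infty}\frac{t(k,n,d)}{\ln n},\\
U(k,d)&=\liminf_{n\to\infty}\frac{u(k,n,d)}{\ln n},
\end{align*}
and $T(k)=T(k,0)$.
\end{defn}

The reciprocals of $T$ and $U$ are the optimal rates. Clearly $t(k,n,0)\le u(k,n,d)\le t(k,n,d)$.

\begin{defn}
A matrix $M'$ is a \emph{splitting} of a matrix $M$ with the same number of columns if the nonzero rows of $M'$ can be labelled by rows of $M$ in such a way that the labelling maps each column of $M'$ bijectively onto the corresponding column of $M$.
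\end{defn}

In other words, each pool is partitioned into smaller pools. If a column of $M'$ is contained in a union of other columns, the labelling gives the same containment in $M$. Hence a splitting of a $k$-superimposed matrix is $k$-superimposed.

We shall use the following form of a known fact about cuckoo hashing \cite{FPSS}. A proof is included to fix the constants. For $0<\varepsilon\le1$ let
\[
c(\varepsilon)=\lceil4+8\ln(1+1/\varepsilon)\rceil ,
\]
so that $c(\varepsilon)\ge c(1)=10$.

\begin{lem}\label{lem:cuckoo}
Let $b\ge(1+\varepsilon)w$. Suppose that each of at most $w$ objects chooses $c=c(\varepsilon)$ of $b$ buckets, all choices being uniform and independent. With probability at least $3/4$, the objects can be assigned to distinct buckets, each to one that it has chosen.
\end{lem}

\begin{proof}
Let $H(x)=x\ln\frac1x+(1-x)\ln\frac1{1-x}$. We first check that
\begin{equation}\label{eq:H}
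H(x)\le\frac c4\,x\ln\frac1x\qquad\text{for }0<x\le w/b .
\end{equation}
For $x\le1/2$ we have $H(x)\le2x\ln\frac1x$. For $x>1/2$, we use $1-x\le2x\ln\frac1x$ and $\frac1{1-x}\le1+\frac1\varepsilon$.

If no assignment exists then, by Hall's theorem, for some $j\in[1,w]$ there are $j$ objects whose choices all lie in a set of $j$ buckets. Put $x=j/b$. By \eqref{eq:H}, this event has probability at most
\begin{align*}
\binom bj^2x^{cj}&\le e^{2bH(x)-cbx\ln(1/x)}\\
&\le e^{-\frac c2bx(1-x)}\le e^{-\frac c4\min\{j,b-j\}} .
\end{align*}
Since $w<b$, the sum over $j$ is at most $2/(e^{c/4}-1)<1/4$.
\end{proof}

We now hash the \emph{rows} of a matrix, and let each column solve its own assignment problem. The same pattern of replication is used in the probabilistic batch codes of \cite{ACLS}. Separating blocks by $d$ zero rows comes from \cite{DDV}.

\begin{thm}\label{th:split}
Let $M$ be any $t\times n$ binary matrix with column weights at most $w$, where $w\ge1$, and let $0<\varepsilon\le1$. Some $\lceil n/2\rceil$ columns of $M$ have a $d$-separated splitting of length at most
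\[
c(\varepsilon)\,t+(1+\varepsilon)\,dw .
\]
It can be found by a Las Vegas algorithm in expected time polynomial in $n$, $t$, $d$ and $c(\varepsilon)$.
\end{thm}

\begin{proof}
Take $b=\lceil(1+\varepsilon)w\rceil$ buckets. Each row $i$ of $M$ chooses $c(\varepsilon)$ buckets at random, and for each choice we place a new row labelled $i$ in the chosen bucket. List the new rows bucket by bucket, with $d$ zero rows between consecutive buckets. The length is $c(\varepsilon)t+d(b-1)$.

Call a column $A$ of $M$ \emph{good} if its elements can be assigned to distinct buckets that they have chosen. For a good column, and for each $i\in A$, put a 1 in one row labelled $i$ of the bucket assigned to $i$. The new column has at most one 1 per bucket, so it is $d$-separated. The labelling maps it bijectively onto $A$.

By Lemma \ref{lem:cuckoo} and Markov's inequality, at least half of the columns are good with probability at least $1/2$. Each attempt requires one bipartite matching computation per column.
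\end{proof}

The algorithm never has to check the superimposed property. Moreover, any decoder for $M$ remains usable, because the outcome of row $i$ is the OR of the outcomes of the rows labelled $i$.

We come to the main result.

\begin{thm}\label{th:main}
For all $2\le k\le n$ and $d\ge0$,
\[
u(k,n,d)\le t(k,n,d)\le28\,u(k,n,d).
\]
Moreover, $U(k,d)\le T(k,d)\le4\,U(k,d)$.
\end{thm}

\begin{proof}
Take a code attaining $t=u(k,n,d)$, and let $w=\lceil t/(d+1)\rceil$. If $w=1$, the code is already $d$-separated. Otherwise $dw\le2d(w-1)\le2t$. Theorem \ref{th:split} with $\varepsilon=1$ then gives a $(k,\lceil n/2\rceil,d)$-superimposed code of length at most $14t$. Two copies of it prove the first claim.

For the second claim we replace Lemma \ref{lem:cuckoo} by the two-choice result of \cite{PR,DM}: if each of $w$ objects chooses one uniform bucket in each of two tables of size $\lceil(1+\varepsilon)w\rceil$, independently, then an assignment to distinct buckets exists with probability $1-O_\varepsilon(1/w)$. For fixed $k$ and $d$ we have $w\to\infty$ as $n\to\infty$. The construction of Theorem \ref{th:split} therefore keeps half of the columns, and has length at most
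\[
2t+2d\lceil(1+\varepsilon)w\rceil\le(4+2\varepsilon)t+O(d).
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

In Theorem \ref{th:split} the coefficient of $dw$ is close to $1$. This gives a sharp comparison for most $d$. By a \emph{dyadic interval} we mean a set $[2^j,2^{j+1}-1]$.

\begin{thm}\label{th:scales}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $k\ge2$, the inequality
\[
T(k,d)\le(1+\varepsilon)\,U(k,d)
\]
holds for all $d\ge k$ outside at most $C_\varepsilon\ln\ln3k$ dyadic intervals.
\end{thm}

\begin{proof}
Padding with zero rows shows that $U(k,d)/(d+1)$ is nonincreasing in $d$. Put $r=k-1$ and $v_j=U(k,2^j-1)/2^j$. For $q=2^j>r$, two standard arguments give
\begin{equation}\label{eq:v}
\frac r{\ln(eqr)}\le v_j\le\frac r{\ln(q/r)} .
\end{equation}
For the upper bound, take $2n$ independent columns, each with one uniformly placed 1 in each of $w$ blocks of $q$ rows. A given column is covered by $r$ others with probability at most $(2n)^r(r/q)^w$. When this is at most $1/2$, some outcome has $n$ columns that are not covered. For the lower bound (cf.\ \cite{EFF,AMPR}), cut each column of weight at most $w=\lceil t/q\rceil$ into at most $r$ parts of size at most $\lambda=\lceil w/r\rceil$. One of the parts lies in no other column. Hence $n\le(et/\lambda)^\lambda\le(eqr)^\lambda$.

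Choose $0<\eta\le1$ with $(1+2\eta)(1+\eta)\le1+\varepsilon$, and let $h=\lceil\log_2(c(\eta)/\eta)\rceil$. Let $j\ge h$ and $d\in[2^j,2^{j+1}-1]$. Applying Theorem \ref{th:split} to codes that attain $v_{j-h}$, we get
\[
T(k,d)\le\big(c(\eta)2^{j-h}+(1+\eta)d\big)v_{j-h}\le(1+2\eta)\,d\,v_{j-h}.
\]
On the other hand, $U(k,d)\ge d\,v_{j+1}$. So the claimed inequality holds on the whole dyadic interval if $v_{j-h}/v_{j+1}\le1+\eta$.

Let $j_0=\lceil\log_2k\rceil+h+1$. By \eqref{eq:v} there is $j_1\ge j_0$, with $j_1=O_\eta(\ln k)$, such that this condition holds for all $j>j_1$. By monotonicity and \eqref{eq:v},
\[
\sum_{j=j_0}^{j_1}\ln\frac{v_{j-h}}{v_{j+1}}\le(h+1)\ln\frac{v_{j_0-h}}{v_{j_1+1}}=O_\eta(\ln\ln3k).
\]
All terms are nonnegative, so only $O_\eta(\ln\ln3k)$ of them exceed $\ln(1+\eta)$. Finally, only $O(h)$ intervals with $j<j_0$ contain some $d\ge k$.
\end{proof}

\section{Reduction to Unconstrained Codes}\label{sec:free}

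An unconstrained code may have heavy columns. They can be removed by a classical argument (see \cite{DR,Rusz}).

\begin{lem}\label{lem:light}
Let $M$ be a $k$-superimposed $t\times n$ matrix and let $a\in[1,k-2]$. There is a $(k-a)$-superimposed matrix with $t$ rows, at least $n-a$ columns, and column weights at most $t/a$.
\end{lem}

\begin{proof}
While some column has weight greater than $t/a$, delete it and set to zero all rows in which it had a 1. This happens fewer than $a$ times. Suppose that a remaining column is covered by $k-a-1$ others. Together with the deleted columns, these cover it in $M$, which is impossible.
\end{proof}

\begin{cor}\label{cor:order}
For all $4\le k\le n$ and $d\ge0$,
\[
t(\lceil k/2\rceil,n,d)\le(40+24d/k)\,t(k,n,0).
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:light} with $a=\lfloor k/2\rfloor\ge k/3$, and then Theorem \ref{th:split} with $\varepsilon=1$. At least $n/4$ columns remain, so four copies suffice.
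\end{proof}

Thus a bound $T(k)=O(k^2/\ln^\alpha k)$, for any $\alpha$, holds if and only if the same bound holds for $T(k,d)$ with $d=O(k)$.

To preserve the leading coefficient we cannot afford to copy rows. Instead we reorder them at random and erase the 1's that violate the constraint. This could destroy the code, since a column may escape a cover through very few rows. The next lemma is the key step. It shows that the erasure does little harm, unless a small set of rows already forms a good code on its own.

\begin{lem}\label{lem:dich}
Let $n\ge k$, $d\ge1$, and let $a$ be an integer with $1\le a\le k/2-1$. Put $t=t(k,n,0)$ and $n'=\lceil n/16\rceil$. Then at least one of the following holds:
\begin{align}
t(k-2a,n',d)&\le t,\label{eq:alt1}\\
t(a+1,n',0)&\le32\,dt/a.\label{eq:alt2}
\end{align}
\end{lem}

\begin{proof}
Let $p=4d/a$. If $p>1$ then \eqref{eq:alt2} is trivial, so assume $p\le1$. By Lemma \ref{lem:light} there is a $(k-a)$-superimposed matrix with $t$ rows, $m\ge n/2$ columns, and weights at most $t/a$.

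For a column $A$, call $Z\subseteq A$ \emph{cheap} if it is contained in the union of at most $a$ columns other than $A$. Subsets of cheap sets are cheap. Therefore the probability that a uniform $z$-subset of $A$ is cheap is nonincreasing in $z$. Let $\gamma_A$ be its value at $z=\lfloor p|A|\rfloor$, and let $\gamma$ be the average of $\gamma_A$ over the columns.

\emph{Case 1: $\gamma\ge1/2$.} Order the rows uniformly at random. Let $Z_A$ be the set of those $i\in A$ for which another element of $A$ occupies one of the $d$ positions preceding $i$. For each $i\in A$,
\[
\Pr(i\in Z_A)\le\frac{d(|A|-1)}{t-1}\le\frac{d|A|}t\le\frac p4 .
\]
So $|Z_A|\le\lfloor p|A|\rfloor$ with probability at least $3/4$. The law of $Z_A$ is invariant under permutations of $A$. Given its size, $Z_A$ is thus a uniform subset of $A$. It follows that $Z_A$ is cheap with probability at least $3\gamma_A/4$.

Fix an order for which $Z_A$ is cheap for at least $3m/8$ columns. Keep these columns and replace each $A$ by $A\setminus Z_A$. The new matrix is $d$-separated. If $A\setminus Z_A$ were covered by $k-2a-1$ other new columns, then $A$ would be covered by $k-a-1$ other old columns. This is impossible, and \eqref{eq:alt1} follows.

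\emph{Case 2: $\gamma<1/2$.} Let $S$ contain each row independently with probability $p$. By the standard bound on the median of a binomial variable \cite{KB}, $|S\cap A|\ge\lfloor p|A|\rfloor$ with probability at least $1/2$. Given its size, $S\cap A$ is a uniform subset of $A$. Hence the expected fraction of columns for which $S\cap A$ is not cheap is at least $(1-\gamma)/2>1/4$.

The event $|S|>8pt$ has probability at most $1/8$. So there is a set $S$ with $|S|\le8pt$ such that $S\cap A$ is not cheap for at least $m/8$ columns. Restricted to $S$, these columns form an $(a+1)$-superimposed matrix. This gives \eqref{eq:alt2}.
\end{proof}

For short runs, the known lower bound rules out the second alternative.

\begin{thm}\label{th:short}
There is an absolute constant $C$ with the following property. Let $n\ge4k^2$ and $d\ge1$, and suppose that $a=\lceil C(k^2d\ln k)^{1/3}\rceil$ is at most $k/2-1$. Then
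\[
t(k-2a,\lceil n/16\rceil,d)\le t(k,n,0).
\]
In particular, if $d=o(k/\ln k)$ then
\[
T\big((1-o(1))k,\,d\big)\le T(k)\le T(k,d).
\]
\end{thm}

\begin{proof}
We have $n'\ge k^2/4\ge(a+1)^2\ge4$, and so $n\le16n'\le(n')^3$. If \eqref{eq:alt2} held, \eqref{eq:classical} would give
\[
\frac{c_1a^2\ln n}{3\ln k}\le\frac{32d}a\,c_2k^2\ln n .
\]
This is false when $C^3>96c_2/c_1$. Hence \eqref{eq:alt1} holds.
\end{proof}

To reach all $d=o(k)$, and to keep $k$ unchanged, we compare $T$ with itself instead of using the lower bound in \eqref{eq:classical}. For real $x>0$ put $T(x)=T(\max\{2,\lceil x\rceil\})$. The \emph{upper logarithmic density} of a set $E$ of positive integers is
\[
\limsup_{N\to\infty}\frac1{\ln N}\sum_{k\in E,\ k\le N}\frac1k .
\]

\begin{lem}\label{lem:reg}
Let $0<\lambda<\mu$ and $\Lambda>1$. The set of $k$ with $T(\mu k)>\Lambda T(\lambda k)$ has upper logarithmic density at most $2\ln(\mu/\lambda)/\ln\Lambda$.
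\end{lem}

\begin{proof}
The function $T$ is positive and nondecreasing, and $T(x)=O(x^2)$ as $x\to\infty$. For $0<\lambda'<\lambda$ we therefore have
\begin{align*}
\int_1^N\ln\frac{T(\mu x)}{T(\lambda'x)}\,\frac{dx}x
&=\int_{\lambda'N}^{\mu N}\ln T(y)\,\frac{dy}y+O(1)\\
&\le2\ln(\mu/\lambda')\ln N+O(1).
\end{align*}
The integrand on the left is nonnegative. For each large $k$ in our set, it exceeds $(\ln\Lambda)/x$ whenever $k\le x\le k+1$. Divide by $\ln\Lambda\ln N$, let $N\to\infty$, and then let $\lambda'\to\lambda$.
\end{proof}

\begin{thm}\label{th:density}
For every $0<\varepsilon\le1$ there are $\delta>0$ and a set $E$ of upper logarithmic density at most $\varepsilon$ such that
\[
T(k)\le T(k,d)\le(1+\varepsilon)\,T(k)
\]
for all $k\notin E$ and all $d\le\delta k$. If $T(\lambda k)/T(k)\to\lambda^2$ for every $\lambda>0$, then $E$ can be taken finite.
\end{thm}

\begin{proof}
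Choose $\eta>0$ small and then $\Lambda$ large so that, with $\mu=1+3\eta$,
\[
\frac{2\ln\mu}{\ln(1+\varepsilon)}\le\frac\varepsilon2,\qquad
\frac{2\ln(\mu/\eta)}{\ln\Lambda}\le\frac\varepsilon2 .
\]
Let $E$ consist of all $k<2/\eta$ and all $k$ that violate one of
\begin{equation}\label{eq:good}
T(\mu k)\le(1+\varepsilon)T(k),\qquad T(\mu k)\le\Lambda T(\eta k).
\end{equation}
By Lemma \ref{lem:reg}, $E$ has upper logarithmic density at most $\varepsilon$. Since $\mu^2<1+\varepsilon$ and $(\mu/\eta)^2<\Lambda$, it is finite under the additional hypothesis.

Put $\delta=\eta/(33\Lambda)$, and let $k\notin E$ and $1\le d\le\delta k$. Set $a=\lceil\eta k\rceil$ and $K=k+2a\le\mu k$. Apply Lemma \ref{lem:dich} with $K$ in place of $k$, along a sequence of $n$ that attains $T(K)$. One of the two alternatives occurs infinitely often, so
\[
T(k,d)\le T(K)\quad\text{or}\quad T(a+1)\le\frac{32d}a\,T(K).
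\]
The second inequality would give $T(\eta k)\le\frac{32}{33\Lambda}T(\mu k)$, contradicting \eqref{eq:good}. So the first holds, and $T(k,d)\le T(\mu k)\le(1+\varepsilon)T(k)$.
\end{proof}

\begin{cor}\label{cor:density}
Let $d_k=o(k)$. Then $T(k,d_k)/T(k)\to1$ along a set of $k$ of logarithmic density one. If $T(k)\sim ck^2/\ln^\alpha k$ for some $c>0$ and $\alpha$, then also $T(k,d_k)\sim ck^2/\ln^\alpha k$.
\end{cor}

\begin{proof}
Fix $\varepsilon_0>0$. Applying Theorem \ref{th:density} with arbitrarily small $\varepsilon$ shows that the ratio exceeds $1+\varepsilon_0$ only on a set of logarithmic density zero. The usual diagonal argument, with $\varepsilon_0\to0$ slowly, gives the first claim. The second follows from the last sentence of Theorem \ref{th:density}.
\end{proof}

\begin{rem}
Since $T(k)\le U(k,d)$, Theorems \ref{th:scales} and \ref{th:density} combine. For $k\notin E$, we have $T(k,d)\le(1+\varepsilon)U(k,d)$ for all $d\ge0$ outside $O_\varepsilon(\ln\ln3k)$ dyadic intervals.
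\end{rem}

\section{Explicit Upper Bounds}\label{sec:explicit}

When $d$ is proportional to $k$, the general reductions lose a constant factor. For random codes this loss can be avoided. We make each column almost periodic and give it a random phase, which is refreshed from time to time. The runs of 0's of one column then overlap the 1's of others, so almost no row is wasted. Let
\[
\psi(\beta)=\frac{\beta}{-\ln(1-e^{-1/\beta})},
\]
and note that $\psi(1/\ln2)=1/\ln^22$.

\begin{thm}\label{th:explicit}
Fix $\delta\ge1/\ln2$. As $k\to\infty$, uniformly in $n\ge k$ and $d\le\delta k$,
\[
t(k,n,d)\le(\psi(\delta)+o(1))\,k^2\ln(en/k).
\]
\end{thm}

\begin{proof}
Fix $\beta>\delta$ and an integer $m\ge1$. Put $P=\lceil\beta k\rceil$ and $J=P-d\ge(\beta-\delta)k$. A random \emph{segment} has length $(m+1)P$ and has its 1's in the positions
\[
\theta+iP+\xi_i,\qquad i\in[0,m-1].
\]
Here $\theta$ is uniform in $[1,P]$, each $\xi_i$ is uniform in $[0,J-1]$, and all are independent. Consecutive positions differ by at least $P-J+1=d+1$, and the segment ends with at least $d$ 0's. So any concatenation of segments is $d$-separated.

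A segment contains a given position $y$ with probability at most $1/P$. Indeed, the $\xi_i$ have a common law, and for each value $\xi$ there is at most one pair $(\theta,i)$ with $\theta+iP=y-\xi$. A segment contains two given positions with probability at most $m^2/(PJ)=O(k^{-2})$.

Fix $m$ positions, and let $p_1,\ldots,p_m\le1/P$ be the probabilities that a segment contains them. By inclusion--exclusion, $k-1$ independent segments cover all $m$ positions with probability
\begin{multline*}
\sum_{I\subseteq[1,m]}(-1)^{|I|}\Big(1-\sum_{i\in I}p_i+O(k^{-2})\Big)^{k-1}\\
=\prod_{i=1}^m(1-e^{-kp_i})+O(1/k).
\end{multline*}
This is at most $\rho=(1-e^{-1/\beta})^m+O(1/k)$, uniformly in the positions.

Form each of the $n$ columns from $B$ independent segments. A given column is covered by $k-1$ given others with probability at most $\rho^B$. By the union bound, a code exists as soon as $k(en/k)^k\rho^B<1$. For the least such $B$, its length is
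\[
B(m+1)P=\Big(\frac{m+1}m\,\psi(\beta)+o(1)\Big)k^2\ln(en/k).
\]
It remains to let $m\to\infty$ and $\beta\to\delta$.
\end{proof}

\begin{rem}
For $d\le k/\ln2$ the coefficient is $1/\ln^22\approx2.08$. This is the coefficient obtained in \cite{DRR} for unconstrained codes, which to our knowledge is the best one known for large $k$. For comparison, at $d=k$ the $q$-ary construction of \cite{DDV} gives about $3.15$ with the best choice of $q$, and \cite{DDRV} gives $1+e^2$.
\end{rem}

\section{Selectors}\label{sec:sel}

A $(k,n,d,p)$-\emph{selector} \cite{DGV,DDV} is a $d$-separated matrix with $n$ columns in which any $k$ columns contain at least $p$ distinct rows of the $k\times k$ identity matrix.

\begin{cor}
Let $n\ge2k$ and $0<\varepsilon\le1$. If there is a $(k,n,0,p)$-selector of length $t$ with column weights at most $w$, then there is a $(k,\lceil n/2\rceil,d,p)$-selector of length at most $c(\varepsilon)t+(1+\varepsilon)dw$.
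\end{cor}

\begin{proof}
Suppose that row $i$ has a 1 in exactly one of $k$ given columns. In any splitting, some row labelled $i$ has a 1 in that column and in none of the other $k-1$. Now apply Theorem \ref{th:split}.
\end{proof}

We do not compare this with the selector bound of \cite{DDV}, whose proof multiplies the probabilities of dependent events. For $k=2$ and $p=w=1$, that bound would give order $t^2$ distinct columns of length $t$ and weight one.

\subsection{Application to two-stage Group Testing}

Suppose that in a $t\times n$ matrix the union of any $k$ columns contains at most $L$ columns. We can then find up to $k$ positives with $t+L$ tests: first perform the $t$ tests, and then test each remaining candidate individually. Let $T_2(k,d)$ be the lower limit, as $n\to\infty$, of the least value of $(t+L)/\ln n$ over $d$-separated matrices. Define $U_2(k,d)$ in the same way for matrices with column weights at most $\lceil t/(d+1)\rceil$.

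The two constraints are again equivalent up to a constant factor. Here we can also prove that the factor does not tend to $1$ as $k$ grows.

\begin{thm}\label{th:two}
For all $k\ge1$ and $d\ge0$ we have $U_2(k,d)\le T_2(k,d)\le4U_2(k,d)$. There is an absolute constant $D_0$ such that, for all integers $D\ge D_0$ and $k\ge1$, and for $d=Dk-1$,
\[
\frac{T_2(k,d)}{U_2(k,d)}\ge\frac{\ln D}{\ln D-\ln\ln D+1}>1 .
\]
\end{thm}

\begin{proof}
A splitting creates no new containments, so it does not increase $L$. The first claim therefore follows as in Theorem \ref{th:main}.

Now let $d=Dk-1$. Take $n$ independent columns, each with one uniformly placed 1 in each of $w=\lceil\ln n/\ln D\rceil$ blocks of $Dk$ rows. Given $k$ columns, every other column lies in their union with probability at most $D^{-w}\le1/n$, independently. So $\ell$ other columns do so with probability at most $1/\ell!$. The least $\ell$ with $\ell!>n^k$ is $o(\ln n)$, and the union bound gives
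\begin{equation}\label{eq:U2}
U_2(k,d)\le Dk/\ln D .
\end{equation}

Next consider a $d$-separated matrix. Divide its rows into $N=\lceil t/k\rceil$ consecutive cells, all of size $k$ except possibly the last. The \emph{pattern} of a column is the set of cells that it meets. The indices of any two cells in a pattern differ by at least $D$. The number $f(N)$ of such subsets of $[1,N]$ satisfies $f(N)=f(N-1)+f(N-D)$, with $f(N)=1$ for $-D<N\le0$. Put
\[
y=(\ln D-\ln\ln D+1/4)/D .
\]
For large $D$ we have $e^{-y}+e^{-Dy}\le1$, because $1-e^{-y}\sim(\ln D)/D$ and $e^{-Dy}=e^{-1/4}(\ln D)/D$. By induction, $f(N)\le e^{y(N+D)}$.

Hence some $m\ge ne^{-y(N+D)}$ columns share a pattern. They all lie in one set of at most $k\lceil N/D\rceil$ rows. Each subset of these rows is the union of at most $\binom Lk$ sets of $k$ columns, so
\[
\binom mk\le2^{k\lceil N/D\rceil}\binom Lk .
\]
For $m\ge L\ge k$ we have $\binom mk/\binom Lk\ge(m/L)^k$. Thus in all cases $m\le L\,2^{\lceil N/D\rceil}$. Since $1/4+\ln2<1$, we obtain
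\[
\ln(n/L)\le\frac t{Dk}\,(\ln D-\ln\ln D+1)+O_D(1).
\]
We may assume $L=O(\ln n)$, and therefore $T_2(k,d)\ge Dk/(\ln D-\ln\ln D+1)$. Together with \eqref{eq:U2}, this proves the theorem.
\end{proof}

\end{document}
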